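\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib,bm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\BFF}{\mathrm{BF}^{F}_{t}}
\newcommand{\BFL}{\mathrm{BF}^{L}_{t}}
\newcommand{\BFM}{\mathrm{BF}^{M}}
\newcommand{\MN}{\mathcal{M}_1}
\newcommand{\MA}{\mathcal{M}_{A+1}}
\renewcommand{\theenumi}{\Roman{enumi}}
\allowdisplaybreaks

\title{A Bayes factor with rate-optimal model selection consistency for ANOVA model with unequal variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one-way ANOVA we give a $g$-prior based Bayes factor whose consistency does not require equal variances. Every level may have its own unknown variance and as few as two observations, and the number of levels $p$ may be fixed or diverging. The Bayes factor is consistent under the null model. With a suitable hyperparameter, it is also consistent at every Kullback--Leibler distance from the null model of larger order than $\sqrt p$. No procedure improves this order, even when the variances are known. A version without integrals has the same properties, and we find its exact consistency threshold.
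\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns the Bayesian comparison of means in a one-way layout, when the levels may be numerous and their variances may differ. We observe independent variables
\begin{equation}\label{model}
y_{ij}=\mu_i+\epsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,r_i,
\end{equation}
and put $n=\sum_i r_i$ and $\bar r=n/p$. The levels are divided into known blocks $I_1,\dots,I_K$, and $\epsilon_{ij}\sim N(0,\sigma_k^2)$ for $i\in I_k$, with every $\sigma_k^2>0$ unknown. Thus $K=1$ is the usual ANOVA model, and $K=p$ is the Behrens--Fisher model. The competing models are
\[
\MN:\ \mu_1=\dots=\mu_p\qquad\mbox{vs}\qquad \MA:\ \mbox{the $\mu_i$ are not all equal}.
\]
Let block $k$ have $p_k$ levels, $n_k$ observations and $\nu_k=n_k-p_k$ residual degrees of freedom. Our only assumption on the design is that, for a fixed $\eta>0$,
\begin{equation}\label{design}
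p\ge2,\qquad \nu_k\ge\eta n_k\quad(k=1,\dots,K).
\end{equation}
The second condition holds with $\eta=1/2$ if all $r_i\ge2$. For $K=1$ it says that $\bar r$ stays away from $1$.

A Bayes factor of $\MA$ against $\MN$ is consistent if it tends in probability to $0$ under $\MN$ and to $\infty$ under $\MA$. For $p\to\infty$ and a known common variance, this property was studied by \citet{Stone} and \citet{BGM}. For an unknown common variance $\sigma^2$, \citet{Maruyama} proposed
\begin{equation}\label{BFM}
\BFM=\frac{\Gamma(p/2)\Gamma(\{n-p\}/2)}{\Gamma(1/2)\Gamma(\{n-1\}/2)}\left(1+\frac{W_H}{W_E}\right)^{(n-p-1)/2},
\end{equation}
where $W_H$ and $W_E$ are the between and within group sums of squares. His Theorem 3.1 treats alternatives for which
\[
c_A=\min_\mu\frac{\sum_i r_i(\mu_i-\mu)^2}{n\sigma^2}
\]
has a positive limit $\tilde c_A$. It shows that $\BFM$ is consistent under $\MN$, and also under $\MA$ when $\bar r\to\infty$. For fixed $\bar r$, consistency under $\MA$ holds if $\tilde c_A>h(\bar r)=\bar r^{1/(\bar r-1)}-1$ and fails if $\tilde c_A<h(\bar r)$.

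Inconsistency regions of this kind were also obtained by \citet{MGC}, \citet{WS}, \citet{WM} and \citet{MST}. \citet{Wang} gave hyperpriors for ANOVA that avoid such a region; see also \citet{XGK} on hyper-$g$ priors. In all of these works the observations share one variance, and Remark \ref{rem:fail} shows that this assumption is essential to them.

Bayes factors for unequal variances have been constructed by \citet{BRM} and \citet{CCS}, but we know of no consistency theory for such Bayes factors as $p\to\infty$. The difficulty is that of \citet{NS}: with bounded $r_i$, none of the $p$ variances can be estimated consistently. On the frequentist side, \citet{AP} treat small groups by an unweighted statistic, whereas their variance-weighted statistic requires growing group sizes.

We measure the distance from $\MN$ by
\begin{equation}\label{D}
\begin{split}
&D=\min_\mu D(\mu),\qquad D(\mu)=\sum_{k}\frac{n_k}{2}\log\{1+c_k(\mu)\},\\
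&c_k(\mu)=\frac{\sum_{i\in I_k}r_i(\mu_i-\mu)^2}{n_k\sigma_k^2}.
\end{split}
\end{equation}
This is the smallest Kullback--Leibler divergence from the true distribution to a member of $\MN$. For $K=1$ it equals $(n/2)\log(1+c_A)$.

We embed \eqref{BFM} in a family of Bayes factors $\BFF$, $0<t<1$, defined for every $K$. With the default choice $t=\log n/(\log n+\sqrt p)$, Theorem \ref{thm:main} shows that $\BFF$ is consistent under $\MN$, and is consistent under $\MA$ whenever
\begin{equation}\label{default}
D/(\sqrt p\,\log n)\to\infty .
\end{equation}
Nothing is assumed about the variances, the ratios of the $r_i$, or the growth of $p$. Since $\sqrt p\log n=o(n)$, there is no inconsistency region. The factor $\log n$ may be replaced by any divergent sequence, and Theorem \ref{thm:lower} shows that the order $\sqrt p$ is optimal. For $K=1$ this order is the classical one for testing a normal mean vector \citep{Baraud,IS}. Our main point is that a Bayes factor attains it in the presence of as many as $n/2$ unrestricted unknown variances.

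Section \ref{sec:BF} specifies the priors and derives the Bayes factor. Section \ref{sec:cons} states the results on consistency and optimality. Section \ref{sec:ext} lets every observation have its own variance, which covers heavy-tailed errors. The proofs are in the Appendix.

\section{A Bayes factor for one-way ANOVA with unequal variances}
\label{sec:BF}
\subsection{Re-parameterized ANOVA}
Let $\bm y_k$ collect the observations of block $k$. Let $\bm U_k$ be the $n_k\times p_k$ matrix whose columns are the indicators of the levels in $I_k$, scaled to unit length. Then \eqref{model} can be written as
\[
\bm y_k=\mu\bm 1_{n_k}+\bm U_k\bm\theta_k+\bm\epsilon_k,\qquad \bm\theta_k=(\sqrt{r_i}\,(\mu_i-\mu))_{i\in I_k}.
\]
Under $\MN$, $\mu$ is the common mean and all $\bm\theta_k$ vanish. Under $\MA$, $\mu$ is the center of a proper prior for the means, so no linear restriction is needed. Put
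\[
W_k=\sum_{i\in I_k}\sum_j(y_{ij}-\bar y_{i\cdot})^2,\qquad
T_k(\mu)=\|\bm y_k-\mu\bm 1\|^2,\qquad
\ell_k(\mu)=\log\frac{T_k(\mu)}{W_k}\ge0 .
\]
We have $W_k/\sigma_k^2\sim\chi^2_{\nu_k}$ and $T_k(\mu)/\sigma_k^2\sim\chi^2_{n_k}[n_kc_k(\mu)]$. Hence $E[\ell_k(\mu)]=m_k+e_k(\mu)$, where, with $\psi$ the digamma function,
\[
m_k=\psi(n_k/2)-\psi(\nu_k/2),\qquad
e_k(\mu)=E\log\chi^2_{n_k}[n_kc_k(\mu)]-E\log\chi^2_{n_k}.
\]

\subsection{Priors and the Bayes factor}
Both models receive the prior density $\prod_k\sigma_k^{-2}$ for $(\mu,\sigma_1^2,\dots,\sigma_K^2)$. Under $\MA$ we take, independently over blocks,
\begin{equation}\label{prior}
\bm\theta_k\mid g_k,\sigma_k^2\sim N_{p_k}(\bm 0,g_k\sigma_k^2\bm I),\qquad
p(g_k)=\frac{g_k^{t\nu_k/2-1}(1+g_k)^{-\nu_k/2}}{B(t\nu_k/2,(1-t)\nu_k/2)},
\end{equation}
where $0<t<1$. Within a block, this is the $g$-prior of \citet{Zellner} with the beta-prime hyperprior of \citet{MG}. The exact integration over $g_k$ used below is due to the latter authors. Define
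\[
Z_k=\frac{B(p_k/2,(1-t)\nu_k/2)}{B(p_k/2,\nu_k/2)},\qquad Z=\prod_kZ_k,
\]
and, for $0\le s<1$,
\[
J(s)=\int_{-\infty}^\infty\exp\Big\{-\frac12\sum_k(n_k-s\nu_k)\ell_k(\mu)\Big\}d\mu .
\]
The integral is finite because $\sum_k(n_k-s\nu_k)>p$.

\begin{thm}\label{thm:BF}
Under these priors, the Bayes factor for a given $\mu$ and the fully Bayes factor are, respectively,
\[
\BF_t(\mu)=\frac1Z\prod_k\left\{\frac{T_k(\mu)}{W_k}\right\}^{t\nu_k/2},\qquad
\BFF=\frac{J(t)}{Z\,J(0)}.
\]
For $K=1$ and $\nu=n-p$,
\[
\BFF=\frac{\Gamma(\nu/2)\Gamma(\{n-1-t\nu\}/2)}{\Gamma(\{1-t\}\nu/2)\Gamma(\{n-1\}/2)}\left(1+\frac{W_H}{W_E}\right)^{t\nu/2},
\]
which equals $\BFM$ when $t=1-1/\nu$.
\end{thm}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

Only one-dimensional integrals are needed, however large $K$ is. We also consider the integral-free version
\[
\BFL=\min_\mu\BF_t(\mu),
\]
where L stands for ``lower''. Since $\BFF$ is the mean of $\BF_t(\mu)$ over the posterior of $\mu$ under $\MN$, we have $\BFL\le\BFF$.

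\begin{remark}
Under $\MN$, at the true $\mu$, the ratio $W_k/T_k(\mu)$ has the beta distribution with parameters $\nu_k/2$ and $p_k/2$. Hence $E[\BF_t(\mu)]=1$, and $\Pr(\BFL\ge x)\le1/x$ for every $n$ and all variances. This property of right-Haar priors is familiar from the theory of e-values \citep{GHK}. Minimizing over the remaining null parameter is the device of \citet{WRB}.
\end{remark}

\section{Model selection consistency}
\label{sec:cons}
We let $n\to\infty$. The design, the blocks, the means, the variances and $t$ may all depend on $n$, subject to \eqref{design}. Since the sequences are arbitrary, the results below are uniform in the parameters. We write $X\le O_P(a)$ when $\max(X,0)/a$ is bounded in probability. Define
\[
\omega=\frac{t\sqrt p}{1-t},\qquad
\Delta=\min_\mu\sum_k\frac{\nu_k}2e_k(\mu),\qquad
H=\sum_kH_k,\quad H_k=\frac{\log Z_k}{t}-\frac{\nu_km_k}{2}.
\]
The quantity $H$ depends only on the design and on $t$. The quantity $\Delta$ is equivalent to the distance \eqref{D}: Lemma \ref{lem:nonrandom} gives $\eta D\le\Delta\le2D$.

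\begin{thm}\label{thm:main}
Assume \eqref{design} and $\omega\to\infty$. Then
\begin{equation}\label{Hsize}
tH\to\infty,\qquad H/\sqrt p\to\infty,\qquad H\le\tfrac32\,\omega\sqrt p,
\end{equation}
and, whatever the means and variances are,
\begin{align}
\log\BFL&=t\{\Delta-H+O_P(\sqrt{p+\Delta})\},\label{expL}\\
\log\BFL\le\log\BFF&\le t\{16D-H/4+O_P(\sqrt p)\}.\label{expF}
\end{align}
Consequently the following hold.
\begin{enumerate}
\item $\BFF$ and $\BFL$ are consistent under $\MN$.
\item Assume that $\MA$ is true.
\begin{enumerate}
\item $\BFF$ and $\BFL$ are consistent if $\liminf\Delta/H>1$. In particular, they are consistent if $D\ge2\omega\sqrt p/\eta$.
\item $\BFL\to0$ in probability if $\limsup\Delta/H<1$.
\item $\BFF\to0$ in probability if $\limsup D/H<1/64$.
\end{enumerate}
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

Note: The threshold is exact for $\BFL$, and is determined up to a constant factor for $\BFF$. The choice $\omega=\log n$ gives \eqref{default}. For $K=1$ this covers every $\tilde c_A>0$, and also every $c_A\to0$ with $nc_A/(\sqrt p\log n)\to\infty$.

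The next theorem shows that our family succeeds whenever any procedure does. Given $d_n>0$, say that a sequence of selection rules \emph{separates at $d_n$} if its error probability tends to $0$ uniformly over $\MN$ and over $\{D\ge d_n\}$.

\begin{thm}\label{thm:lower}
Consider any sequence of designs satisfying \eqref{design}.
\begin{enumerate}
\item If $d_n/\sqrt p\to\infty$, then the rules that choose $\MA$ when $\BFF>1$, or when $\BFL>1$, separate at $d_n$ for $\omega=\eta d_n/(2\sqrt p)$.
\item Otherwise no rule separates at $d_n$, even if the variances have known values.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains the threshold $h(\bar r)$ of \citet{Maruyama}. Take $K=1$ and $t=1-1/(n-p)$, and let $p\to\infty$ with $\bar r$ fixed. Stirling's formula gives $H\sim(p/2)\log\bar r$. By Lemma \ref{lem:nonrandom},
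\[
\frac{\Delta}{H}\to\frac{(\bar r-1)\log(1+\tilde c_A)}{\log\bar r},
\]
which exceeds $1$ exactly when $\tilde c_A>h(\bar r)$. In this case $\BFM/\BFL$ is non-random and tends to $\sqrt{\bar r}$. So II(a) and II(b) give the two sides of his threshold.
\end{remark}

\begin{remark}\label{rem:fail}
Bayes factors built for a common variance can fail under $\MN$. Let half of the levels have $r_i=2$ and variance $16$, and let the others have $r_i=18$ and variance $1$. Under $\MN$, as $p\to\infty$, we have $W_H/p\to17/2$ and $W_E/p\to33/2$ in probability. Therefore
\[
(2/p)\log\BFM\to9\log(15/11)-\log10>0,
\]
and $\BFM$ favors the wrong model exponentially fast.

Changing the hyperprior does not repair this. Under this null distribution $1+W_H/W_E\to50/33$. With the same design, equal variances and $\tilde c_A=1/3$, the limit is the smaller number $40/27$. Hence no nondecreasing function of $W_H/W_E$ is consistent in both situations. This applies to BIC and to every mixture of $g$-priors with a common variance. By Theorem \ref{thm:main}, $\BFF$ with $K=p$ and $\omega=\log n$ is consistent under this null distribution. It is also consistent for every $\tilde c_A>0$ with bounded standardized effects, since then $D$ is of order $n$.
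\end{remark}

\section{ANOVA with a separate variance for every observation}
\label{sec:ext}
We now keep the Bayes factors for $K=p$, with all $r_i\ge2$, and weaken the sampling assumption to
\begin{equation}\label{model2}
\epsilon_{ij}\sim N(0,\sigma_{ij}^2)\quad\mbox{independently, with arbitrary }\sigma_{ij}^2>0 .
\end{equation}
In this section $D$ is computed from \eqref{D} with $\sigma_i^2=\sum_j\sigma_{ij}^2/r_i$.

\begin{thm}\label{thm:ext}
Assume \eqref{model2} and $\omega\to\infty$.
\begin{enumerate}
\item Under $\MN$, $\BFF$ and $\BFL$ are consistent, and $E[\BFL]\le1$ for every $n$.
\item Under $\MA$, both are consistent if $D/(p+H)\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:D}.
\end{proof}

\begin{remark}
Part I is uniform in the $\sigma_{ij}$. By conditioning on the scales, it therefore holds for independent errors that are scale mixtures of normals, such as Student, Cauchy or Laplace errors. Each observation may have a different law, and no moments are required. For $\omega=\log n$, part II covers all alternatives with $\liminf D/n>0$ when $\bar r\to\infty$. We do not claim the order $\sqrt p$ under \eqref{model2}.
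\end{remark}

\appendix
\section{Proof of Theorem \ref{thm:BF}}
\label{app:A}
Fix $\mu$. Integrating out $\sigma_k^2$ under $\MN$ gives the marginal density $\Gamma(n_k/2)\{\pi T_k(\mu)\}^{-n_k/2}$ for block $k$. Under $\MA$, given $g_k=g$, the covariance matrix of $\bm y_k$ is $\sigma_k^2(\bm I+g\bm U_k\bm U_k')$. The marginal density is therefore the previous one multiplied by
\[
(1+g)^{\nu_k/2}\{1+gW_k/T_k(\mu)\}^{-n_k/2}.
\]
Put $\tau=t\nu_k/2$. The integral of this factor against \eqref{prior} is
\[
\left\{\frac{T_k(\mu)}{W_k}\right\}^{\tau}\frac{B(\tau,n_k/2-\tau)}{B(\tau,\nu_k/2-\tau)}=\frac1{Z_k}\left\{\frac{T_k(\mu)}{W_k}\right\}^{\tau}.
\]
Multiplying over $k$ gives $\BF_t(\mu)$. Integrating both marginal densities over $\mu$ gives $\BFF$.

Since $T_k$ is a quadratic in $\mu$ with leading coefficient $n_k$, we have for $w>1/2$
\begin{equation}\label{oneblock}
\int e^{-w\ell_k(\mu)}d\mu=(W_k/n_k)^{1/2}\,e^{-(w-1/2)\min\ell_k}\,B(1/2,w-1/2).
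\end{equation}
For $K=1$, $\min\ell_1=\log(1+W_H/W_E)$, and the closed form follows. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:B}
Below, $C$ denotes constants that depend only on $\eta$, and $L=-\log(1-t)$.

\begin{center}{\bfseries preparation: non-random part}\end{center}

\begin{lem}\label{lem:nonrandom}
For every $k$ and $\mu$, we have $\nu_km_k\le3p_k$ and
\begin{gather}
\log\{1+c_k(\mu)\}\le e_k(\mu)\le(1+2/n_k)\log\{1+c_k(\mu)\},\label{ebound}\\
\max\left\{\frac{\eta t^2p_k}4,\ \frac{\min(p_k,2)}2(L-t)\right\}\le tH_k\le\frac32p_k(L-t).\label{Hbound}
\end{gather}
\end{lem}
\begin{proof}
Let $N=n_k$, and let $\Pi$ be Poisson with mean $\lambda/2$. Then
\[
e(\lambda):=E\log\chi_N^2[\lambda]-E\log\chi^2_N=E\psi(N/2+\Pi)-\psi(N/2),
\]
so $e'(\lambda)=E[1/(N+2\Pi)]$. Jensen's inequality gives $e'(\lambda)\ge1/(N+\lambda)$. The identity $E[2\Pi f(\Pi)]=\lambda E f(\Pi+1)$ gives
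\[
1=Ne'(\lambda)+\lambda E\frac1{N+2+2\Pi}\ge\frac{N}{N+2}(N+\lambda)e'(\lambda).
\]
Integration over $\lambda$ proves \eqref{ebound}.

Next let $a=p_k/2$, $x=\nu_k/2$, $x_0=(1-t)x$ and $F(s)=\log B(a,s)$. Since $x\ge1/2$, we have $m_k=-F'(x)\le a\psi'(x)\le a(1/x+1/x^2)\le3a/x$. Taylor's formula gives
\[
tH_k=\int_{x_0}^x(s-x_0)F''(s)\,ds,\qquad
F''(s)=\sum_{j\ge0}\left\{\frac1{(s+j)^2}-\frac1{(s+a+j)^2}\right\}.
\]
The summands decrease in $j$, so comparison with an integral yields
\begin{equation}\label{F2}
\frac a{s(s+a)}\le F''(s)\le\frac{a+1}{s^2}\le\frac{3a}{s^2}.
\end{equation}
In particular $F''(s)\ge p_k/(n_kx)$ for $s\le x$. As a function of $a$, $F''(s)$ is increasing and concave, with values $0$ at $a=0$ and $s^{-2}$ at $a=1$. Hence also $F''(s)\ge\min(a,1)/s^2$. Now \eqref{Hbound} follows from
\[
\int_{x_0}^x(s-x_0)\,ds=\frac{t^2x^2}2,\qquad\int_{x_0}^x\frac{s-x_0}{s^2}\,ds=L-t.\qedhere
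\]
\end{proof}

We can now prove \eqref{Hsize}. The upper bound follows from $(L-t)/t\le t/(1-t)=\omega/\sqrt p$. For the two limits, pass to a subsequence on which $t\sqrt p$ either diverges or is bounded. In the first case use $tH\ge\eta t^2p/4$. In the second case $1-t=t\sqrt p/\omega\to0$, so $p$ is bounded and $tH\ge L-t\to\infty$.

\begin{center}{\bfseries preparation: random part}\end{center}

The variances may be of very different sizes, and the likelihood of $\mu$ may be multimodal. We therefore need a bound that holds for all $\mu$ at once and does not involve the scales. The tools are symmetrization and peeling \citep{VW}, together with the following standard inequality. Suprema may be taken over a countable dense set throughout.

\begin{lem}\label{lem:BV}
Let $f_k$ be non-random functions on an interval, and let $V_k$ be $\sup|f_k|$ plus the total variation of $f_k$. For independent random signs $\xi_k$,
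\[
E\sup_\mu\Big\{\sum_k\xi_kf_k(\mu)\Big\}^2\le4\sum_kV_k^2 .
\]
\end{lem}
\begin{proof}
By monotone convergence it suffices to treat a finite grid. Writing $f_k$ as the sum of its increments, we have $f_k(\mu)=V_kE[\zeta_k1\{S_k\le\mu\}]$ on the grid, for a random grid point $S_k$ and a random $\zeta_k\in[-1,1]$. Take these variables independent of the signs. By Jensen's inequality it suffices to bound $E\sup_\mu(\sum_k\xi_kV_k\zeta_k1\{S_k\le\mu\})^2$. Condition on all $(S_k,\zeta_k)$, order the terms by $S_k$, and apply Doob's $L^2$ inequality.
\end{proof}

\begin{lem}\label{lem:unif}
For non-random weights $0\le w_k\le n_k$, put
\[
G(\mu)=\sum_kw_ke_k(\mu),\qquad X(\mu)=\sum_kw_k\{\ell_k(\mu)-m_k\}-G(\mu).
\]
Then, for all $\delta,z>0$,
\[
\Pr\Big(\sup_{\mu}\{|X(\mu)|-\delta G(\mu)\}>z\Big)\le C\left(\frac p{z^2}+\frac1{\delta z}\right).
\]
\end{lem}
\begin{proof}
\emph{Step 1: one block.} For a compact interval $I$, put $\kappa_k=\min(1,\max_Ic_k)$. We claim that
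\begin{equation}\label{step1}
E\sup_{\mu\in I}\left[\ell_k(\mu)-\log\frac{n_k\{1+c_k(\mu)\}}{\nu_k}\right]^2\le C\,\frac{p_k+n_k\kappa_k}{n_k^2}.
\end{equation}
Rescale so that $\sigma_k=1$. Write $N=n_k$, $Q=\|\bm\epsilon_k\|^2$, $\bm v=E[\bm y_k]-\mu\bm1$ and $\lambda=\|\bm v\|^2=Nc_k(\mu)$. The expression in brackets is $\log(a/b)$, where
\[
a=T_k(\mu)/(N+\lambda),\qquad b=W_k/\nu_k .
\]
From $\lambda\le2T_k(\mu)+2Q$ and $T_k(\mu)\ge W_k$ we obtain
\[
\max(1/a,1/b)\le R:=2+(N+2Q)/W_k .
\]

If $\nu_k<20$, then $N\le20/\eta$. All of $a,b,1/a,1/b$ are at most $R+2Q+2$, whose logarithm has second moment at most $C$. This gives \eqref{step1}.

Let $\nu_k\ge20$. Then $\|1/W_k\|_8\le1/(\nu_k-16)$, so $\|R\|_4\le C$, where $\|\cdot\|_q$ is the $L^q$ norm. Also
\[
a-b=\frac{(Q-W_k-p_k)+(p_k+\lambda)(1-b)+2\bm\epsilon_k'\bm v}{N+\lambda}.
\]
Let $A$ be the length of the projection of $\bm\epsilon_k$ on the span of $\bm1$ and $E[\bm y_k]$. For $\mu\in I$,
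\[
N|a-b|\le|Q-W_k-p_k|+(p_k+N\kappa_k)|1-b|+2A\sqrt{N\kappa_k}.
\]
Here $Q-W_k\sim\chi^2_{p_k}$, $\|1-b\|_4\le C/\sqrt N$, $\|A\|_4\le C$ and $p_k+N\kappa_k\le2N$. The right side thus has $L^4$ norm at most $C\sqrt{p_k+N\kappa_k}$. Since $|\log(a/b)|\le R|a-b|$, the Cauchy--Schwarz inequality gives \eqref{step1}.

\emph{Step 2: a level set of $G$.} We claim that, for $x>0$,
\begin{equation}\label{step2}
E\sup_{G(\mu)\le x}X(\mu)^2\le C(p+x).
\end{equation}
We may assume that some $w_k>0$ and that the compact set $\{G\le x\}$ is not empty. Let $I=[\mu_-,\mu_+]$ be its convex hull. Each $c_k$ is convex, so its maximum on $I$ is attained at an endpoint. By \eqref{ebound},
\[
\sum_kw_k\kappa_k\le\frac{G(\mu_-)+G(\mu_+)}{\log2}\le\frac{2x}{\log2}.
\]
Let $\tilde\ell_k$ be an independent copy of $\ell_k$. The difference $\ell_k-\tilde\ell_k$ is the logarithm of a ratio of two quadratics. The numerator of its derivative has degree at most two, so it has at most three monotone pieces. Its variation on $I$ is therefore at most $6\sup_I|\ell_k-\tilde\ell_k|$. Symmetrization, Lemma \ref{lem:BV} and \eqref{step1} give
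\[
E\sup_IX^2\le C\sum_kw_k^2\,E\sup_I(\ell_k-\tilde\ell_k)^2\le C\sum_k(p_k+w_k\kappa_k),
\]
which proves \eqref{step2}.

\emph{Step 3: peeling.} Suppose $|X(\mu)|>\delta G(\mu)+z$. Choose $j\ge0$ with $2^j\le1+\delta G(\mu)/z<2^{j+1}$. Then $|X(\mu)|>2^jz$ and $G(\mu)\le2^{j+1}z/\delta$. By \eqref{step2} and Markov's inequality, the probability that such a $\mu$ exists is at most
\[
\sum_{j\ge0}\frac{C(p+2^{j+1}z/\delta)}{4^jz^2}\le C\left(\frac p{z^2}+\frac1{\delta z}\right).\qedhere
\]
\end{proof}

Taking $\delta=1$, we obtain, simultaneously for all $\mu$,
\begin{equation}\label{twosided}
-O_P(\sqrt p)\le\sum_kw_k\{\ell_k(\mu)-m_k\}\le2G(\mu)+O_P(\sqrt p).
\end{equation}

\begin{center}{\bfseries main part}\end{center}

\emph{Proof of \eqref{expL}.} With $w_k=\nu_k/2$ we have $\log\BFL=t\{\min(G+X)-H\}$ and $\min G=\Delta$. Lemma \ref{lem:unif} with $\delta=(1+\Delta)^{-1/2}\le1$ gives
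\[
|\min(G+X)-\Delta|\le\delta\Delta+O_P(\sqrt p+1/\delta)=O_P(\sqrt{p+\Delta}).
\]

\emph{Proof of \eqref{expF}.} The first inequality was noted in Section \ref{sec:BF}. For the second, let $\mu_0$ minimize $D(\mu)$, let $*$ be an index that maximizes $n_k/\sigma_k^2$, and put $\rho=\sigma_*/\sqrt{Kn_*}$. For $|\mu-\mu_0|\le\rho$ we have $c_k(\mu)\le2c_k(\mu_0)+2\rho^2/\sigma_k^2$, and hence $D(\mu)\le2D+1$. Apply \eqref{twosided} with $w_k=n_k/2$, for which $G(\mu)\le2D(\mu)$. Integrating over this interval only, we get
\begin{equation}\label{J0}
\log J(0)\ge\log\rho-\sum_k\frac{n_km_k}2-8D-O_P(\sqrt p).
\end{equation}

Now let $s=\max(t,1/2)$ and $w_k=(n_k-s\nu_k)/2>1/2$. By \eqref{oneblock},
\[
J(s)\le\exp\Big\{-\min_\mu\sum_{k\ne*}w_k\ell_k(\mu)-(w_*-\tfrac12)\min_\mu\ell_*(\mu)\Big\}\Big(\frac{W_*}{n_*}\Big)^{1/2}B(\tfrac12,w_*-\tfrac12).
\]
Apply the left inequality of \eqref{twosided} to each of the two minima. Use also $E[W_*]\le n_*\sigma_*^2$, $m_*\le3/\eta$ and $\log K\le\sqrt p$. Together with \eqref{J0}, this gives
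\begin{equation}\label{Jratio}
\log\frac{J(s)}{J(0)}\le s\sum_k\frac{\nu_km_k}2+8D+\beta+O_P(\sqrt p),
\end{equation}
where
\[
\beta=\log\left\{\sqrt{n_*}\,B\left(\frac12,\frac{p_*-1+(1-s)\nu_*}2\right)\right\}.
\]
To bound $\beta$ we use $B(1/2,x)\le C/\sqrt x$ for $x\ge1/4$.

Suppose $t\le1/2$. Then $s=1/2$ and $\beta\le C$. H\"older's inequality gives $J(t)/J(0)\le\{J(1/2)/J(0)\}^{2t}$. Since $\log Z=tH+t\sum_k\nu_km_k/2$, we obtain
\[
\log\BFF\le t\{16D-H+O_P(\sqrt p)\}.
\]

Suppose $t>1/2$, so that $s=t$. If $p_*\ge2$, then $\beta\le L/2+C\le tH/2+C$ by \eqref{Hbound}. If $p_*=1$, then
\[
\beta=\log Z_*+\log\{\sqrt{n_*}B(1/2,\nu_*/2)\}\le tH_*+C .
\]
In this case there is another block $k$, because $p\ge2$. By \eqref{Hbound}, $H_*\le3H_k$, so $H_*\le3H/4$. In both cases $\beta\le3tH/4+C$, and \eqref{Jratio} gives
\[
\log\BFF\le8D-tH/4+O_P(\sqrt p)\le t\{16D-H/4+O_P(\sqrt p)\}.
\]
This proves \eqref{expF}.

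\emph{Conclusion.} Under $\MN$ we have $D=0$. Parts I and II(c) therefore follow from \eqref{expF} and \eqref{Hsize}. By \eqref{Hsize} we also have $\sqrt{p+\Delta}=o(\Delta+H)$. So II(b) and the first statement of II(a) follow from \eqref{expL} and $\BFL\le\BFF$. Finally, $D\ge2\omega\sqrt p/\eta$ implies $\Delta\ge2\omega\sqrt p\ge4H/3$. \qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:C}
Part I follows from Theorem \ref{thm:main}, which applies to every sequence of parameters. For part II we use the classical random-sign prior \citep{IS,Baraud}. Let $q=\lfloor p/2\rfloor$, and pass to a subsequence on which $d_n\le M\sqrt q$ for a constant $M$. Put $a^2=4(e^{2d_n/q}-1)$. Then $qa^4$ is bounded.

Fix the variances, and let $s_i^2$ be the variance of $\bar y_{i\cdot}$. Form $q$ disjoint pairs of levels. In each pair, give a level with the larger $s_i$ the mean $\pm as_i$, with independent random signs. Give all other levels the mean $0$. For any $\mu$, each pair then contains a level with $|\mu_i-\mu|\ge as_i/2$. The function $x\log(1+\lambda/x)$ increases in $x$, and $n_k\ge p_k$. Using this and Jensen's inequality within each block,
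\[
2D(\mu)\ge\sum_{i=1}^p\log\left\{1+\frac{(\mu_i-\mu)^2}{s_i^2}\right\}\ge q\log\left(1+\frac{a^2}4\right)=2d_n .
\]
So all these alternatives satisfy $D\ge d_n$.

Let $P_1$ be their mixture, and let $P_0$ be the distribution with all means $0$. Then
\[
E_0(dP_1/dP_0)^2=\cosh^q(a^2)\le e^{qa^4/2},
\]
which is bounded. By the Cauchy--Schwarz inequality, if the probability of choosing $\MA$ tends to $0$ under $P_0$, it also tends to $0$ under $P_1$. Hence no rule separates at $d_n$. \qed

\section{Proof of Theorem \ref{thm:ext}}
\label{app:D}
The blocks are now the levels, $\nu_i=r_i-1\ge r_i/2$, and we take $\eta=1/2$.

\begin{center}{\bfseries preparation}\end{center}

In the next two lemmas $\MN$ is true, and the common mean is taken to be $0$. The first is a moment analogue of the conservativeness of the $t$-test for normal scale mixtures \citep{BS}.

\begin{lem}\label{lem:mom}
Let $u=1-W_i/T_i(0)$. For every integer $l\ge1$, $E[u^l]$ is largest when $\sigma_{i1}=\dots=\sigma_{ir_i}$.
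\end{lem}
\begin{proof}
Write $r=r_i$ and $T=T_i(0)$. For $s>0$ put
\[
v=\frac1r\sum_j\log(1+s\sigma_{ij}^2),\qquad q=\frac1r\sum_j\frac{s\sigma_{ij}^2}{1+s\sigma_{ij}^2},
\]
so that $dv=q\,ds/s$. For $0\le\gamma<1$ we have $T(1-\gamma u)=\bm y_i'(\bm I-\gamma\bm1\bm1'/r)\bm y_i$. The determinant formula for a rank-one perturbation gives
\[
E\exp\{-sT(1-\gamma u)/2\}=e^{-rv/2}(1-\gamma q)^{-1/2}.
\]
By Frullani's integral and Tonelli's theorem,
\[
E[-\log(1-\gamma u)]=\int_0^\infty e^{-rv/2}\,\frac{(1-\gamma q)^{-1/2}-1}{q}\,dv .
\]
Comparing coefficients of $\gamma^l$, we see that $E[u^l]$ equals $\int_0^\infty e^{-rv/2}q^{l-1}dv$ times a positive constant depending only on $l$. The arithmetic--geometric mean inequality gives $q\le1-e^{-v}$, with equality for equal variances.
\end{proof}

The variable $\ell_i(0)=-\log(1-u)$, its square, and $e^{\tau\ell_i(0)}$ for $\tau>0$ are power series in $u$ with nonnegative coefficients. For equal variances, $\ell_i(0)$ has mean $m_i\le3/\nu_i$ and variance $F''(\nu_i/2)\le6/\nu_i^2$, by \eqref{F2}. Hence Lemma \ref{lem:mom} gives
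\begin{equation}\label{mom}
E\ell_i(0)\le m_i,\qquad E\{\nu_i\ell_i(0)\}^2\le15,\qquad Ee^{t\nu_i\ell_i(0)/2}\le Z_i .
\end{equation}
At $t=1/2$ we have $Z_i\le C$, so that $\Pr(r_i\ell_i(0)>x)\le Ce^{-x/8}$.

\begin{lem}\label{lem:sup}
For non-random weights $0\le w_i\le r_i$,
\[
E\sup_\mu\sum_iw_i\{\ell_i(0)-\ell_i(\mu)\}\le C\sqrt p .
\]
\end{lem}
\begin{proof}
By symmetry it suffices to treat $\mu\ge0$. Discard the terms with $w_i=0$, and put $Y_i(\mu)=w_i\{\ell_i(0)-\ell_i(\mu)\}\le r_i\ell_i(0)$. Fix $x>0$, and let
\[
N_\pm(\mu)=\#\{i:\pm Y_i(\mu)>x\},\qquad \pi_x=\sum_i\Pr(r_i\ell_i(0)>x)\le Cpe^{-x/8}.
\]
With $\kappa=e^{x/w_i}$, the events $Y_i(\mu)>x$ and $Y_i(\mu)<-x$ say that $\bm y_i$ lies in balls of equal radius, centered at $\kappa\mu\bm1/(\kappa-1)$ and $-\mu\bm1/(\kappa-1)$ respectively. By the theorem of \citet{Anderson}, the centered normal probability of $S+s\bm v$ is nonincreasing in $|s|$ for every symmetric convex set $S$. Therefore
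\[
EN_+(\mu)\le\min\{EN_-(\mu),\pi_x\}.
\]

The set $\{\mu:Y_i(\mu)>x\}$ is an interval, and it is empty unless $r_i\ell_i(0)>x$. Symmetrization and Lemma \ref{lem:BV} give $E\sup_\mu(N_+-EN_+)^2\le C\pi_x$.

The indicator of $Y_i(\mu)<-x$ is nondecreasing in $\mu\ge0$, because $T_i$ is convex. The function $EN_-$ is continuous and vanishes at $0$. Let $\mu_x=\sup\{\mu:EN_-(\mu)\le\pi_x\}\le\infty$. The same lemma gives $E\sup_{\mu\le\mu_x}(N_--EN_-)^2\le C\pi_x$. For $\mu>\mu_x$ we have $N_-(\mu)\ge N_-(\mu_x)$ and $EN_-(\mu_x)=\pi_x\ge EN_+(\mu)$. Consequently
\[
\sup_\mu(N_+-N_-)\le\sup_\mu|N_+-EN_+|+\sup_{\mu\le\mu_x}|N_--EN_-|,
\]
and the right side has expectation at most $C\sqrt p\,e^{-x/16}$. The lemma follows from $\sum_iY_i(\mu)=\int_0^\infty\{N_+(\mu)-N_-(\mu)\}dx$.
\end{proof}

\begin{center}{\bfseries main part}\end{center}

\emph{Part I.} By \eqref{mom}, $E[\BFL]\le E[\BF_t(0)]\le1$. Chebyshev's inequality and \eqref{mom} also give
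\begin{equation}\label{null}
\sum_i\nu_i\{\ell_i(0)-m_i\}\le O_P(\sqrt p).
\end{equation}
It suffices to establish \eqref{Jratio} with $D=0$, since the argument following \eqref{Jratio} makes no use of the sampling distribution.

Write $T_i=T_i(0)$. From $T_i(\mu)+T_i(-\mu)=2(T_i+r_i\mu^2)$ we get
\[
\{\ell_i(\mu)+\ell_i(-\mu)\}/2\le\ell_i(0)+r_i\mu^2/T_i .
\]
Averaging the integrand of $J(0)$ over $\pm\mu$ and using convexity of the exponential,
\[
J(0)\ge\exp\Big\{-\sum_i\frac{r_i\ell_i(0)}2\Big\}\Big(\sum_i\frac{r_i^2}{T_i}\Big)^{-1/2}.
\]
Let $*$ maximize $r_i/\sigma_i^2$, and take $s$, $w_i$ and $\beta$ as in \eqref{Jratio}. By \eqref{oneblock}, $W_*\le T_*$ and Lemma \ref{lem:sup},
\[
\log J(s)\le-\sum_{i\ne*}w_i\ell_i(0)+\frac12\log\frac{T_*}{r_*^2}+\beta+O_P(\sqrt p).
\]
Put $\tau_i=T_i/(r_i\sigma_i^2)$, which has mean $1$. Since $w_*\ell_*(0)=O_P(1)$, the last two displays give
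\[
\log\frac{J(s)}{J(0)}\le\frac s2\sum_i\nu_i\ell_i(0)+\frac12\log\Big(\tau_*\sum_i\frac1{\tau_i}\Big)+\beta+O_P(\sqrt p).
\]
For $\delta>0$,
\[
\Pr(\tau_i\le\delta)\le e^{1/2}Ee^{-\tau_i/(2\delta)}\le e^{1/2}(1+1/\delta)^{-1/2}\le\sqrt{e\delta}.
\]
Hence $\max_i1/\tau_i=O_P(p^2)$ and $\tau_*\sum_i1/\tau_i=O_P(p^3)$. With \eqref{null}, this proves \eqref{Jratio} with $D=0$.

\emph{Part II.} Put $b_i=(\mu_i-\mu^\circ)/\sigma_i$. By continuity, $\mu^\circ$ can be chosen so that
\[
\sum_{b_i>0}r_i\log(1+b_i^2)=\sum_{b_i<0}r_i\log(1+b_i^2).
\]
Both sums then equal $D(\mu^\circ)\ge D$. Fix $M\ge1$, and call level $i$ good if $W_i\le Mr_i\sigma_i^2$. Each level is good with probability at least $1-1/M$. By Markov's inequality, with probability at least $1-4/M$ the good levels carry at least half of each of the two sums.

Let $\mu\le\mu^\circ$, and let $i$ be a good level with $b_i>0$. Then $b_i\sigma_i\le|\bar y_{i\cdot}-\mu|+|\bar\epsilon_{i\cdot}|$ and $(\bar y_{i\cdot}-\mu)^2/\sigma_i^2\le M(e^{\ell_i(\mu)}-1)$. Therefore
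\[
\log(1+b_i^2)\le2M\ell_i(\mu)+2\bar\epsilon_{i\cdot}^2/\sigma_i^2 .
\]
The same inequality holds for $\mu\ge\mu^\circ$ and good levels with $b_i<0$. Since $\sum_ir_i\bar\epsilon_{i\cdot}^2/\sigma_i^2$ has mean $p=o(D)$, we conclude that $\min_\mu\sum_ir_i\ell_i(\mu)\ge D/(5M)$ with probability at least $1-4/M-o(1)$. On this event, for large $n$,
\[
\log\BFF\ge\log\BFL\ge t\left\{\frac D{20M}-\frac{3p}2-H\right\}\ge tH\to\infty .
\]
Since $M$ is arbitrary, the proof is complete. \qed

\end{document}
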